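# Proper Online Regression against Changing Predictors: Minimax Regret and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busuttil and Kalnishkan showed that one can compete under the square loss with changing predictors whose squared increments sum to $s=o(1)$ over $T$ trials. In a fixed dimension this condition was later relaxed to $s=o(T)$. We show that no relaxation is possible for proper strategies, which choose a linear rule before seeing the signal. Let the signals range over the unit ball of $\mathbb R^n$ and the outcomes over $[-1,1]$, let the predictors start in the unit ball, and let $T$ and $s\ge 1/T$ be known. Then the minimax regret of proper strategies is $T\min\{1,s^{1/2},n^{1/3}s^{2/3}\}$ up to absolute constants. For $n=s=1$ it is linear in $T$, whereas an unrestricted strategy achieves $O(T^{2/3})$. We also characterise the bounded signal sets on which proper strategies can handle every $s=o(T)$. They are the sets that lie on finitely many lines through the origin and do not accumulate at the origin.

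## 1 Introduction

In online regression a learner is given signals $x_t\in\mathbb R^n$ one at a time, predicts the outcomes $y_t$, and pays the squared error. Busuttil and Kalnishkan [1] compare the learner with experts that predict $(\theta_1+\dots+\theta_t)'x_t$. Their algorithm AARCh extends Vovk's regression algorithm [2]. For bounded signals, outcomes and $\theta_1$, it has regret $O(\sqrt T+T\sqrt s)$ against all experts with $\sum_{t\ge2}\|\theta_t\|^2\le s$. This is sublinear when $s=o(1)$. In a fixed dimension AARCh in fact handles every $s=o(T)$ [3], and the related algorithm LASER has a drift term $O(T^{2/3}s^{1/3})$ [4].

The experts are linear in the signal, but these algorithms are not. We call a strategy *proper* if it chooses a vector $w_t$ before seeing $x_t$ and predicts $w_t'x_t$. Examples are Ridge Regression, the Kalman filter, and the gradient methods of Herbster and Warmuth [5], which are the main point of comparison in [1]. A proper strategy is needed whenever the coefficients themselves have to be delivered.

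We determine how far the bounds of [1] can be improved by proper strategies. Theorems 3 and 5 give the minimax regret on the unit ball, up to absolute constants, for all $n$, $T$, $s$ and every bound $d\ge1$ on $\|\theta_1\|$. For $d=1$, the condition $s=o(1)$ is necessary for sublinear regret even in dimension one. When $1/T\le s\le1$, the rate $T\sqrt s$ is optimal as soon as $n\ge s^{-1/2}$. Theorems 4 and 6 identify the signal sets on which properness is an obstacle. On these sets, no fixed coefficient in front of the expert's loss removes it. In Sect. 6 we find the optimal trade-off between a coefficient close to 1 and the additive term.

The closest earlier work concerns a fixed predictor and $m$ independent examples. Shamir [6] proved an excess risk lower bound of order $(n+d^2)/m$, for large $m$, for estimators that return a linear rule. We borrow his device of mixing frequent small signals with rare large ones. Vaškevičius and Zhivotovskiy [7] showed that constrained least squares can exceed Shamir's bound by a factor $\sqrt n$ and that nonlinear predictors can beat it. For the logistic loss, a lower bound for proper learners was proved in [8].

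Proper learning against changing comparators under curved losses is studied in [9–11]. The sharpest result, by Li et al. [11], has the drift term $n^{1/3}T^{1/3}P^{2/3}$ for path length $P$, up to logarithms. With $P=\sqrt{Ts}$ this equals the rate of AARCh, so it shows no cost of properness. However, the matching bounds of [11] treat the diameter of the domain, the gradient bound and the exp-concavity parameter as constants. The experts of [1] can travel to distance $\sqrt{Ts}$ from the origin, and this is what produces the gap.

Several of our tools are standard. The algorithm combines the Online Newton Step [12] with the covariance update of [4]. The van Trees inequality was applied to online regression in [13], and hiding independent parameters in blocks of trials is a common technique, used for example in [11]. Lemma 2 is in the spirit of Hoffman's error bound [14].

## 2 Background

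Vectors are columns, a prime denotes transposition, $e_1,\dots,e_n$ is the standard basis, and $\|z\|_M^2=z'Mz$. We write $f\gtrsim g$ if $f\ge cg$ for an absolute constant $c>0$, and $f\asymp g$ if also $g\gtrsim f$.

### 2.1 Protocol and Regret

Let $X$ be a subset of the Euclidean unit ball of $\mathbb R^n$. Unless stated otherwise, it is the whole ball. A proper strategy $S$ plays as follows:

**for** $t=1,\dots,T$ **do**
  $S$ chooses $w_t\in\mathbb R^n$
  Nature reveals $x_t\in X$ and $y_t\in[-1,1]$
  $S$ pays $(y_t-w_t'x_t)^2$
**end for**

Its total loss is $\mathrm L_T(S)$. The norm of $w_t$ is not restricted. Other bounds on signals and outcomes reduce to these by scaling.

An *expert* is a sequence $u=(u_1,\dots,u_T)$ with $u_t=\theta_1+\dots+\theta_t$. Its loss is $\mathrm L_T(u)=\sum_t(y_t-u_t'x_t)^2$ and its *drift* is $\sum_{t\ge2}\|\theta_t\|^2$. For $d\ge1$ and $s\ge0$, let $\mathcal C(d,s)$ consist of the experts with $\|\theta_1\|\le d$ and drift at most $s$. By the Cauchy–Schwarz inequality they stay in the ball of radius
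$$U=d+\sqrt{Ts}.$$
The minimax regret of proper strategies is
$$V=\inf_S\ \sup_{x_1,y_1,\dots,x_T,y_T}\Big(\mathrm L_T(S)-\min_{u\in\mathcal C(d,s)}\mathrm L_T(u)\Big),$$
where $S$ may depend on $n,T,d,s$. We shall prove that $V\asymp\Phi$, where
$$\Phi=\begin{cases}
T & \text{if } T<U^2,\\[2pt]
U\sqrt T & \text{if } U^2\le T<n^2U^2,\\[2pt]
nU^2\ln\Big(1+\dfrac{T}{n^2U^2}\Big)+(nU^2T^2s)^{1/3} & \text{if } T\ge n^2U^2.
\end{cases}$$

Call $X$ *tame* if it is covered by finitely many lines through the origin and the origin is not one of its limit points. Finite sets are tame. The interval $[-1,1]$ and the unit circle are not.

### 2.2 The Bound for AARCh

**Theorem 1 ([1, Theorems 3 and 4]).** *For any $a_1,\dots,a_T>0$ and any expert $u$,*
$$\mathrm L_T(\mathrm{AARCh})\le \mathrm L_T(u)+\sum_{t=1}^Ta_t\|\theta_t\|^2+\ln\det(\bar K+I),\qquad \bar K_{ij}=x_i'x_j\sum_{t\le\min(i,j)}\frac1{a_t}.$$

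Corollary 2 of [1] deduces a regret of at most $2d\sqrt T+T\sqrt{2s}$ against $\mathcal C(d,s)$. For comparison with our results we also record a bound of the kind found in [3, 4].

Take $a_1=1$ and $a_t=1/q$ for $t\ge2$. Then $\bar K+I$ is the covariance matrix of noisy observations of a Gaussian random walk. Its determinant is the product of the successive conditional variances, which are the numbers $1+x_t'P_tx_t$ of Lemma 1 in the appendix, with $p=1$ and $h_t=x_t$. For $n\le T$, $s>0$ and $q=(s/(T\sqrt n))^{2/3}$, that lemma bounds the regret of AARCh by
$$d^2+n\ln(1+T/n)+3(nT^2s)^{1/3}.\tag{1}$$

## 3 Algorithm

The upper bounds are attained by a projected Newton method for changing predictors, which we call PNCh. Its parameters are a radius $R\ge1$ and numbers $p>0$ and $q\ge0$. It starts with $w_1=0$ and $P_1=pI$. After trial $t$ it computes
$$g_t=(w_t'x_t-y_t)x_t,\qquad h_t=\frac{g_t}{2R},\qquad M_t=P_t^{-1}+h_th_t',$$
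$$w_{t+1}=\operatorname*{arg\,min}_{\|w\|\le R}\big\|w-(w_t-M_t^{-1}g_t)\big\|_{M_t},\qquad P_{t+1}=M_t^{-1}+qI.$$

A single residual may be of order $R$, but we shall see that the average squared residual is bounded. Building $M_t$ from gradients lets the algorithm profit from this.

## 4 Upper Bounds

### 4.1 PNCh Loss Upper Bound

**Theorem 2.** *Let $u$ have drift at most $s$ and satisfy $\|u_t\|\le R$ for all $t$. Write $L=\mathrm L_T(\mathrm{PNCh})$. Then*
$$L\le \mathrm L_T(u)+\frac{\|\theta_1\|^2}{p}+\frac sq+(p+qT)L.\tag{2}$$
*If $p=1/n$, then also*
$$L\le \mathrm L_T(u)+n\|\theta_1\|^2+\frac sq+4nR^2\ln\Big(1+\frac{L}{4n^2R^2}\Big)+2R\sqrt{nTq\,(L+4n^2R^2)}.\tag{3}$$
*The value $q=0$ is allowed when $s=0$, with $s/q=0$.*

*Proof.* Put $z=w_t-u_t$. Since $|w_t'x_t-y_t|\le2R$, the regret on trial $t$ is
$$2g_t'z-(x_t'z)^2\le 2g_t'z-(h_t'z)^2.$$
The projection does not increase the distance to $u_t$, so
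$$\|w_{t+1}-u_t\|_{M_t}^2\le\|z\|^2_{P_t^{-1}}+(h_t'z)^2-2g_t'z+g_t'M_t^{-1}g_t.$$
For positive definite $A$ and $B$, the formula $\|a\|^2_{A^{-1}}=\max_v(2v'a-v'Av)$ implies $\|a+b\|^2_{(A+B)^{-1}}\le\|a\|^2_{A^{-1}}+\|b\|^2_{B^{-1}}$. Hence, for $t<T$,
$$\|w_{t+1}-u_{t+1}\|^2_{P_{t+1}^{-1}}\le\|w_{t+1}-u_t\|^2_{M_t}+\|\theta_{t+1}\|^2/q.$$
Adding these inequalities over $t$ gives
$$L-\mathrm L_T(u)\le\frac{\|\theta_1\|^2}p+\frac sq+\sum_tg_t'M_t^{-1}g_t.$$
We have $M_t^{-1}\preceq P_t\preceq(p+qT)I$ and $\sum_t\|g_t\|^2\le L$, which proves (2). Moreover,
$$g_t'M_t^{-1}g_t=4R^2\frac{h_t'P_th_t}{1+h_t'P_th_t}\le4R^2\ln(1+h_t'P_th_t).$$
Lemma 1 with $E=L/(4R^2)$ now gives (3). ∎

### 4.2 The Unit Ball

**Theorem 3.** *For all $n,T\ge1$, $d\ge1$ and $s\ge0$, we have $V\lesssim\Phi$.*

*Proof.* If $T<U^2$, always choose $w_t=0$. Otherwise run PNCh with $R=U$.

If $U^2\le T<n^2U^2$, take $p=U/(4\sqrt T)\le1/4$ and $q=p/T$. Applying (2) to the zero expert, whose drift is zero, gives $L\le2T$. By (2) again, the regret against $\mathcal C(d,s)$ is at most $(d^2+Ts)/p+4pT\le5U\sqrt T$.

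If $T\ge n^2U^2$, take $p=1/n$ and $q=(s/(TU\sqrt n))^{2/3}$. Put $\Delta=(nU^2T^2s)^{1/3}$. Then $s/q=UT\sqrt{nq}=\Delta$, and $\Delta^3\le nU^4T\le T^3$. Apply (3) to the zero expert and use $\ln(1+z)\le\sqrt z$. For $\ell=L/T$ we obtain
$$\ell\le1+2\sqrt\ell+2\sqrt{\ell+4},$$
so $\ell\le21$. By (3) again, the regret is at most
$$nU^2+4nU^2\ln\Big(1+\frac{6T}{n^2U^2}\Big)+11\Delta\lesssim\Phi.\qquad∎$$

### 4.3 Tame Signal Sets

On a tame set, a distant expert can be replaced by one that stays near the origin.

**Theorem 4.** *Let $X$ be tame. There is a constant $C_X$ such that, for all $T\ge1$ and $s\ge0$, some proper strategy has regret at most*
$$C_X\big(\ln(T+1)+T^{2/3}s^{1/3}\big)$$
*against every expert with drift at most $s$, whatever the norm of $\theta_1$.*

*Proof.* Take the map $\Pi$ and the constant $H\ge1$ of Lemma 2. The expert $(\Pi u_t)_t$ stays in the ball of radius $H$, has drift at most $H^2s$, and has loss at most $\mathrm L_T(u)$. Apply (3) to it with $R=H$ and $q=(s/T)^{2/3}$, using $L\le4H^2T$ on the right-hand side. ∎

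## 5 Lower Bounds

Both proofs draw the examples from a distribution that does not depend on the strategy. The bounds therefore also hold for the expected loss of randomised proper strategies.

### 5.1 The Unit Ball

Fix $A\ge1$. For $\beta\in\mathbb R^n$ with $\|\beta\|\le1/2$, let $Q_\beta$ be the following distribution of examples:
$$(x,y)=\begin{cases}
(e_1/A,\ 1)&\text{with probability }1/2,\\[2pt]
\big((e_1-\sigma e_j)/2,\ 0\big)&\text{with probability }\dfrac{1+\sigma\beta_j}{4nA^2},\quad 1\le j\le n,\ \sigma=\pm1,\\[2pt]
(0,0)&\text{otherwise.}
\end{cases}$$

Examples of the first kind pull the first coefficient of a good linear rule up to order $A$. Examples of the second kind are rare, but they leave residuals of order $A$. One large coefficient thus acts as noise of size $A$ for all the others.

Let $\mathcal R_\beta(w)$ be the expected loss of $w$ under $Q_\beta$, and let $f(\beta)$ be its minimiser. Put $J=\{1\}$ if $n=1$ and $J=\{2,\dots,n\}$ otherwise. Lemma 3 establishes the following properties.

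- **(a)** $\mathcal R_\beta(w)-\mathcal R_\beta(f(\beta))\ge\|w-f(\beta)\|^2/(16nA^2)$ for all $w$.
- **(b)** $\|f(\beta)\|\le A$, and $f$ is $2A$-Lipschitz.
- **(c)** $\partial f_j/\partial\beta_j\ge A/7$ for $j\in J$.
- **(d)** One draw carries Fisher information at most $1/(nA^2)$ about $\beta_j$, even if its kind, index and sign are disclosed.

**Theorem 5.** *For all $n,T\ge1$, $d\ge1$ and $s\ge0$, we have $V\gtrsim\Phi$. This remains true if the experts must also satisfy $\|\theta_t\|\le\sqrt{s/T}$ for all $t\ge2$.*

*Proof.* Assume first that $T\ge n^2U^2$. Put $\delta=\sqrt{s/T}$ and $A=\max\{1,U/4\}$. Then $U/4\le A\le U$ and $\delta\le U/T$.

*Moving away from the origin.* On the first $\lfloor T/2\rfloor$ trials present $(0,0)$, on which every linear rule has zero loss. We have $A-d\le T\delta/4$, and $\lfloor T/2\rfloor\ge T/3$ for $T\ge2$. An expert with steps of length at most $\delta$ can therefore reach any point of norm at most $A$ by trial $\lfloor T/2\rfloor+1$. The same holds for $T=1$, since then $A=d=1$.

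On the remaining trials, choose a random path $(\beta^{(t)})$. Given the path, draw the examples independently from $Q_{\beta^{(t)}}$. The expert is $u_t=f(\beta^{(t)})$. By (a), every trial has nonnegative expected regret.

*One trial.* Let $\xi\in\mathbb R^n$ have independent coordinates with the density of Lemma 4 on $[-\rho,\rho]$, where $\rho\sqrt n\le1/2$. Suppose that $\beta^{(t)}=\lambda\xi$ with $\lambda\in[0,1]$. Suppose also that at most $i$ earlier examples depend on $\xi$, each through a distribution $Q_{\tilde\lambda\xi}$ with $\tilde\lambda\in[0,1]$.

For $j\in J$, condition on all hidden parameters other than $\xi_j$, and regard the $j$th coordinate of $w_t$ as an estimator of $f_j(\lambda\xi)$. By (c), (d) and Lemma 4,
$$\mathbb E\big(w_{t,j}-f_j(\lambda\xi)\big)^2\ge\frac{\lambda^2A^2/49}{i/(nA^2)+\pi^2/\rho^2}.$$
The strategy is proper, so $w_t$ is independent of $(x_t,y_t)$ given the path. We may therefore apply (a). Since $|J|\ge n/2$, the expected regret on trial $t$ is at least
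$$\frac{\lambda^2}{1568}\cdot\frac{nA^2}{i+\pi^2nA^2/\rho^2}.\tag{4}$$

*The logarithmic term.* Take $\rho=1/(2\sqrt n)$ and $\beta^{(t)}=\xi$ throughout. Then $\pi^2nA^2/\rho^2\le40n^2U^2$. Summing (4) over $i=0,\dots,\lceil T/2\rceil-1$ gives
$$V\gtrsim nU^2\ln\Big(1+\frac T{80n^2U^2}\Big)\gtrsim nU^2\ln\Big(1+\frac T{n^2U^2}\Big).\tag{5}$$

*The drift term.* Let $\Delta=(nU^2T^2s)^{1/3}$. If $\Delta<8nU^2$, then (5) already gives $V\gtrsim\Delta$. Otherwise put
$$m_*=\frac{nU^2T}\Delta=\Big(\frac{n^2U^4}{\delta^2}\Big)^{1/3}\le\frac T8.$$
As $\delta\le U/T$, we have $m_*^3\ge T^2\ge64m_*^2$, so $m_*\ge64$. Choose a multiple $m$ of 4 in $[m_*/2,m_*]$, and let $\rho=\delta m/(4U\sqrt n)$. This choice is admissible because
$$\rho\sqrt n\le\tfrac14(n^2U\delta)^{1/3}\le\tfrac14(n^2U^2/T)^{1/3}\le\tfrac14.$$

Cut the remaining trials into blocks of length $m$, and give each block an independent copy of $\xi$. At position $i=0,\dots,m-1$ of a block use $\beta=\lambda_i\xi$, where $\lambda_i=2\min\{i,m-i\}/m$. Use $\beta=0$ after the last complete block. Consecutive parameters differ by at most $2\rho\sqrt n/m=\delta/(2U)$, also across block boundaries. By (b), the expert's steps have length at most $\delta$.

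The complete blocks cover at least $T/4$ trials, and $\lambda_i\ge1/2$ on at least half of them. The denominator in (4) is at most
$$m+16\pi^2m_*^3/m^2\le(1+64\pi^2)m_*.$$
Hence $V\gtrsim TnU^2/m_*=\Delta$. Together with (5), this proves the theorem for $T\ge n^2U^2$.

*The other two cases.* If $U^2\le T<n^2U^2$, use only the first $k=\lfloor\sqrt T/U\rfloor$ coordinates. Then (5) gives $V\gtrsim kU^2\ge U\sqrt T/2$. If $T<U^2$, decrease $d$ and $s$, keeping $d\ge1$, until $U^2=T$. This shrinks the class of experts, and (5) in dimension one gives $V\gtrsim T$. ∎

### 5.2 Signal Sets That Are Not Tame

**Theorem 6.** *Let $X$ be a subset of the unit ball that is not tame. There are $\gamma>0$ and infinitely many $T$ such that, for every proper strategy $S$, some sequence of $T$ examples has both of the following properties:*

1. *$\mathrm L_T(S)\ge\gamma T$;*
2. *for every $s>0$, some expert with $\theta_1=0$ and drift at most $s$ has loss at most $8T/s+1$.*

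*Proof.* Replacing $\mathbb R^n$ by the span of $X$, we may choose a basis $b_1,\dots,b_n\in X$. There is $\kappa\in(0,1]$ with $\frac1n\sum_i(w'b_i)^2\ge\kappa\|w\|^2$ for all $w$.

Since $X$ is not tame, it contains arbitrarily short nonzero vectors, or pairs of vectors on distinct lines at an arbitrarily small angle. In either case there are arbitrarily large $A$ for which some matrix $Z$, with one or two linearly independent rows taken from $X$, has least singular value $1/A$. Choose unit vectors $v$ and $a$ with $Zv=a/A$ and $Z'a=v/A$.

An *anchor* is a uniformly random row of $Z$, with the corresponding entry of $a$ as its outcome. The expected loss of $w$ on an anchor is at least
$$\tfrac12\|Zw-a\|^2\ge\tfrac12(a'Zw-1)^2=\tfrac12(1-z)^2,\qquad\text{where } z=v'w/A.$$

Let $T=\lfloor A^2\rfloor\ge2$, and draw $\tau$ uniformly from $\{1,\dots,T\}$. Before trial $\tau$ present independent anchors. From trial $\tau$ on present $(b_i,0)$ with $i$ uniformly random.

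Fix $t\le T/2$. The vector that $S$ would choose after $t-1$ anchors is independent of $\tau$ and of the draws made for trial $t$. We have $\Pr(\tau>t)\ge1/2$, $\Pr(\tau=t)=1/T$ and $\|w\|^2\ge Tz^2$. The expected loss on trial $t$ is thus at least
$$\min_z\Big(\tfrac14(1-z)^2+\kappa z^2\Big)=\frac\kappa{1+4\kappa}\ge\frac\kappa5.$$
Some realisation therefore has $\mathrm L_T(S)\ge\kappa T/15$.

For any realisation and any $s>0$, put $m=2A^2/s$ and
$$u_t=\lambda_tAv,\qquad\lambda_t=\min\Big\{1,\ \frac{t-1}m,\ \frac{\max\{\tau-t,0\}}m\Big\}.$$
The sequence $\lambda_t$ starts at zero, has steps at most $1/m$, and has total variation at most 2. The drift is therefore at most $2A^2/m=s$. The expert has no loss when $\lambda_t=1$ or $t\ge\tau$. There are at most $2m+1\le8T/s+1$ other trials, and each costs at most 1. ∎

## 6 Discussion

We first express the minimax regret in the regime considered in [1].

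**Corollary 1.** *If $d=1$ and $s\ge1/T$, then*
$$V\asymp T\min\{1,\ s^{1/2},\ n^{1/3}s^{2/3}\}.$$
*Consequently, for $d=1$ and any dimensions $n(T)$, we have $V=o(T)$ if and only if $s(T)=o(1)$.*

*Proof.* Here $U\asymp\sqrt{Ts}$. Up to constants, the three cases of $\Phi$ are $s\ge1$, $n^{-2}\le s\le1$ and $s\le n^{-2}$. In the last case the logarithmic term is absorbed, because $\ln(1+z)\le3z^{1/3}$. Budgets below $1/T$ in the final claim are covered by the monotonicity of $V$ in $s$. ∎

For example, Corollary 3 of [1] gives regret $O(T^{1-\alpha})$ against experts with steps at most $T^{-1/2-\alpha}$, where $0<\alpha\le1/2$. For proper strategies this is optimal when $n\ge T^\alpha$. In a fixed dimension their optimal rate is $T^{1-4\alpha/3}$, while (1) gives $O(T^{2(1-\alpha)/3})$ for AARCh.

Busuttil and Kalnishkan point out that their bounds have coefficient 1 in front of the expert's loss, while those of [5] have a larger one. We can say what a proper strategy gains from a slightly larger coefficient. Define $V_\varepsilon$ in the same way as $V$, with $\mathrm L_T(u)$ replaced by $(1+\varepsilon)\mathrm L_T(u)$.

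**Corollary 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $d=1$, $s\ge2/T$ and $0<\varepsilon\le\varepsilon_0$,*
$$V_\varepsilon\asymp T\min\Big\{1,\ s^{1/2},\ n^{1/3}s^{2/3},\ \frac s\varepsilon,\ s\sqrt{\frac n\varepsilon}\Big\}.$$

*Proof.* For the upper bound, note that $V_\varepsilon\le V$ and that $(1-\varepsilon/2)^{-1}\le1+\varepsilon$ for $\varepsilon\le1$. Run PNCh with $R=U$. With $p=\varepsilon/4$ and $q=p/T$, inequality (2) gives $V_\varepsilon\le8U^2/\varepsilon$.

The last term of the minimum matters only if $n\varepsilon\le1$. In that case use (3) with $q=\sqrt{\varepsilon/n}/T$. Bound the logarithm by $\ln(1+z)\le\lambda z+\lambda^{-1/2}$ with $\lambda=n\varepsilon/4$. Bound the square-root term by $\frac\varepsilon4(L+4n^2U^2)+4U^2nTq/\varepsilon$. This yields
$$(1-\varepsilon/2)L\le\mathrm L_T(u)+15U^2\sqrt{n/\varepsilon},$$
and $U^2\asymp Ts$ completes the upper bound.

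For the lower bound, put $G=Ts$ and $\psi(K)=\min\{K,(KG)^{1/2},(nKG^2)^{1/3}\}$. Given an integer $1\le K\le T$, let $k=\lfloor T/K\rfloor$. Play a $K$-trial game on trials $1,k+1,\dots,(K-1)k+1$, and present $(0,0)$ on all others. Linear interpolation turns an expert of the short game with drift $ks$ into an expert with drift $s$.

Since $Kks\ge G/2\ge1$, Corollary 1 forces regret at least $c\psi(K)$ in the short game, for an absolute constant $c\in(0,1]$. The best expert there loses at most $K$. Thus
$$V_\varepsilon\ge c\psi(K)-\varepsilon K.$$
Let $\varepsilon_0=c/2$, $\eta=2\varepsilon/c$ and $K_*=G\min\{\eta^{-2},n^{1/2}\eta^{-3/2}\}\ge2$. For $K\le K_*$ we have $\psi(K)\ge\eta K$. Taking $K=\min\{T,\lfloor K_*\rfloor\}$ gives
$$V_\varepsilon\ge\tfrac c2\psi(K)\ge\tfrac c2\min\{\psi(T),\ \eta K_*/2\},$$
which has the required order. ∎

Theorems 4 and 6 leave no intermediate case. On a tame set, proper strategies handle every $s=o(T)$. On any other set they cannot handle all constant budgets, even with a coefficient $C\ge1$: for $s=16C/\gamma$, Theorem 6 forces $\mathrm L_T(S)-C\,\mathrm L_T(u)\ge\gamma T/2-C$ for infinitely many $T$.

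On the unit ball, a fixed set of nonlinear Lipschitz features does not remove this obstacle. Suppose that $S$ commits on each trial to a function $\varphi$ from a finite-dimensional space of Lipschitz functions that does not depend on $T$. In the proof of Theorem 6, use the anchors $(0,0)$ and $(e_1/A,1)$, and put $v=e_1$ and $z=\varphi(e_1/A)-\varphi(0)$. The expected loss on an anchor is at least $(1-z)^2/4$. Choose finitely many points $b_i$ such that only the zero function of the space vanishes on all of them. The mean of $\varphi(b_i)^2$ is then at least $\kappa\operatorname{Lip}(\varphi)^2\ge\kappa A^2z^2$ for some $\kappa>0$, and the proof goes through with another $\gamma$.

Finally, the construction is informative without drift. Take $A=d$, $\lambda=1$ and $\rho=1/(2\sqrt n)$ in (4). Every estimator that returns a linear rule from $m\ge n^2d^2$ independent examples then has worst-case excess risk $\gtrsim nd^2/m$ against the ball of radius $d\ge1$. In this range, this raises the lower bound $(n+d^2)/m$ of [6] to the known upper bound recalled in [7, Eq. (3)].

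## Appendix

**Lemma 1.** *Let $p>0$, $q\ge0$, $P_1=pI$, $M_t=P_t^{-1}+h_th_t'$ and $P_{t+1}=M_t^{-1}+qI$, where $h_t\in\mathbb R^n$ and $\sum_{t=1}^T\|h_t\|^2\le E$. Then*
$$\sum_{t=1}^T\ln(1+h_t'P_th_t)\le n\ln\Big(1+\frac{pE}n\Big)+\sqrt{nTq\Big(E+\frac np\Big)}.$$

*Proof.* Let $\mu_{t,i}$ be the eigenvalues of $M_t$. Since $1+h_t'P_th_t=\det(P_tM_t)$ and $P_{t+1}M_t=I+qM_t$, the left-hand side equals
$$\ln\det(pM_T)+\sum_{t<T}\sum_i\ln(1+q\mu_{t,i}).$$
The eigenvalues of $P_{t+1}^{-1}$ are $\mu_{t,i}-q\mu_{t,i}^2/(1+q\mu_{t,i})$. Taking traces and summing gives
$$\operatorname{tr}M_T+\sum_{t<T}\sum_i\frac{q\mu_{t,i}^2}{1+q\mu_{t,i}}\le\frac np+E.$$
The arithmetic–geometric mean inequality now bounds $\ln\det(pM_T)$ by $n\ln(1+pE/n)$. For the double sum of logarithms, use $\ln(1+z)\le z/\sqrt{1+z}$ and then the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *If $X$ is tame, there are $H\ge1$ and an $H$-Lipschitz map $\Pi:\mathbb R^n\to\mathbb R^n$ such that $\|\Pi u\|\le H$ and $|y-x'\Pi u|\le|y-x'u|$ for all $u\in\mathbb R^n$, $x\in X$ and $y\in[-1,1]$.*

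*Proof.* By tameness there is a finite set $W=-W$ of nonzero vectors such that every nonzero $x\in X$ equals $\lambda v$ for some $v\in W$ and $\lambda\ge1$. The polyhedron
$$\{w:\ v'w\le\max\{v'u,-1\}\text{ for all }v\in W\}$$
contains $u$. Let $\Pi u$ be its point of least norm.

Let $x=\lambda v$. If $|v'u|\le1$, then $x'\Pi u=x'u$. Otherwise $x'\Pi u$ has the same sign as $x'u$, and $1\le|x'\Pi u|\le|x'u|$. In both cases the error does not increase.

Write the constraints as $Bw\le b(u)$. By the optimality conditions and Carathéodory's theorem for cones, there are a linearly independent, possibly empty, set of rows $B_I$ and a vector $\nu\ge0$ such that
$$\Pi u=-B_I'\nu,\qquad B_I\Pi u=b_I(u).$$
Thus $\Pi u=B_I^+b_I(u)$, where $B_I^+$ is the pseudoinverse. Let $\chi$ be the largest of the finitely many norms $\|B_I^+\|$. All entries of $b(u)$ are at least $-1$, so
$$\|\Pi u\|^2=-\nu'b_I(u)\le\sqrt n\,\|\nu\|\le\sqrt n\,\chi\|\Pi u\|.$$
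Hence $\|\Pi u\|\le\sqrt n\,\chi$.

For each $I$, consider the set of $u$ for which $B_I^+b_I(u)$ is feasible and its multiplier $-(B_IB_I')^{-1}b_I(u)$ is nonnegative. On this set $\Pi u=B_I^+b_I(u)$. These sets cover $\mathbb R^n$, and each is a finite union of closed polyhedra because $b$ is continuous and piecewise affine. Every segment therefore splits into finitely many closed subsegments, on each of which $\Pi$ is $\chi\|B\|$-Lipschitz. It follows that $\Pi$ is $\chi\|B\|$-Lipschitz on $\mathbb R^n$. ∎

**Lemma 3.** *The distributions $Q_\beta$ have properties* (a)–(d) *of Sect. 5.1.*

*Proof.* In this proof subscripts denote coordinates. Put $N=n+1-2\beta_1-\sum_{j\ge2}\beta_j^2$. For $\|\beta\|\le1/2$ we have $n\le N\le n+2$. Averaging over $\sigma$ and completing the squares gives
$$\mathcal R_\beta(w)=\frac12\Big(1-\frac{w_1}A\Big)^2+\frac1{8nA^2}\Big(Nw_1^2+\sum_{j\ge2}(w_j-\beta_jw_1)^2\Big).$$
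The minimiser is
$$f_1=\frac{4nA}{4n+N}\in\Big[\frac{4A}7,\frac{4A}5\Big],\qquad f_j=\beta_jf_1\quad(j\ge2).$$

(a) With $z=w-f(\beta)$, the excess loss equals
$$\frac1{8nA^2}\Big((4n+N)z_1^2+\sum_{j\ge2}(z_j-\beta_jz_1)^2\Big).$$
The claim follows from $(z_j-\beta_jz_1)^2\ge z_j^2/2-\beta_j^2z_1^2$.

(b) We have $f=f_1\bar\beta$, where $\bar\beta=(1,\beta_2,\dots,\beta_n)'$ and $\|\bar\beta\|^2\le5/4$. So $\|f\|\le A$. Also $\nabla f_1=8nA\bar\beta/(4n+N)^2$. The Jacobian of $f$ therefore has norm at most $\frac{8A}{25}\cdot\frac54+\frac{4A}5<2A$.

(c) For $n=1$ we have $f_1=2A/(3-\beta_1)$, whose derivative is at least $8A/49$. For $j\ge2$,
$$\frac{\partial f_j}{\partial\beta_j}=f_1+\frac{8nA\beta_j^2}{(4n+N)^2}\ge\frac{4A}7.$$

(d) Only two of the probabilities depend on $\beta_j$. The information equals
$$\frac1{4nA^2}\Big(\frac1{1+\beta_j}+\frac1{1-\beta_j}\Big)\le\frac2{3nA^2}.\qquad∎$$

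**Lemma 4 (van Trees inequality, see [15]).** *Let $\xi$ have density $\rho^{-1}\cos^2(\pi\xi/(2\rho))$ on $[-\rho,\rho]$. Suppose that an observation takes finitely many values, with positive probabilities that are continuously differentiable in $\xi$, and that its Fisher information is at most $\mathcal I$. Let $\varphi$ be continuously differentiable with derivative at least $\mu\ge0$. Then every function $\hat\varphi$ of the observation satisfies*
$$\mathbb E\big(\hat\varphi-\varphi(\xi)\big)^2\ge\frac{\mu^2}{\mathcal I+\pi^2/\rho^2}.$$

The term $\pi^2/\rho^2$ is the Fisher information of the prior density.
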